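# The Price of Determinism: Query Lower Bounds for Submodular Maximization with a $k$-System Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2021) maximize a non-negative, possibly non-monotone submodular function over a $k$-system within a ratio of $k+O(\sqrt k)$. Their algorithm builds two candidate solutions when it may use randomness, and about $\sqrt k$ when it may not. We prove that extra work of this order is unavoidable. For integers $10\le \ell\le k$ and ground sets of size $n\ge(50k)^{10}$, every deterministic or zero-error algorithm with a ratio below $k+k/\ell$ needs more than $(\ell-10)n$ independence queries, even if it knows the objective and has unlimited time. When $k\ge(\ell+2)^3$, the algorithm of Han et al. beats this ratio with $(\ell+2)n$ such queries. A lower bound of $(\ell-O(\log k))n$ already holds for $n\ge C(k\log k)^2$, where $C$ is an absolute constant. In that range, and for large $k$, a ratio of $k+3\sqrt k+O(1)$ costs $\Omega(n\sqrt k)$ queries deterministically, while $O(n\log n)$ expected queries achieve it in expectation. For suitable $k=\tilde\Theta(\sqrt n)$, we also exhibit a ratio $k+\Theta(\log k)$ whose deterministic independence query complexity is $\tilde\Theta(n^{3/2})$.

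## 1. Introduction

Many selection tasks, including data summarization and recommendation, reward coverage and penalize redundancy (Mirzasoleiman et al., 2016). Their objectives are submodular but need not be monotone. Since their ground sets are large, algorithms are judged by the number of oracle queries as well as by the approximation ratio.

Let $\mathcal N$ be a set of $n$ elements. We consider the problem

$$\max\{f(S):S\in\mathcal I\},\tag{1}$$

where $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular and $(\mathcal N,\mathcal I)$ is a $k$-system. This class of constraints includes intersections of $k$ matroids and $k$-extendible systems.

For monotone $f$, the greedy algorithm has ratio $k+1$ (Fisher et al., 1978), and it needs to test each element for feasibility only once. For non-monotone $f$, the known deterministic algorithms with ratio $(1+o(1))k$ build many greedy solutions and test each element against all of them. Han et al. (2021) asked whether randomization improves the ratio or the efficiency. Their RandomMultiGreedy algorithm achieves $(1+\sqrt k)^2$ in expectation with two solutions. Its deterministic version uses $\lceil\sqrt k\rceil+1$ solutions for nearly the same ratio.

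This leaves open whether a better deterministic algorithm could avoid the repeated tests, for example by first studying $f$ to find out which elements are harmful. We show that it cannot. Our contributions are as follows.

- We prove that a deterministic or zero-error algorithm needs more than $(\ell-10)n$ independence queries to achieve a ratio below $k+k/\ell$, for integers $10\le\ell\le k$ and $n\ge(50k)^{10}$. For $n\ge C(k\log k)^2$, the bound is $(\ell-O(\log k))n$. The objective is an explicit directed cut function plus a modular function, and the queries may be arbitrary sets.

- We show that the bound is nearly tight. Let $k$ be large and $n\ge(50k)^{10}$. For $\sqrt k\ll a\ll k$, the deterministic independence query complexity of ratio $k+a$ is $(1+o(1))kn/a$, and RandomMultiGreedy attains it, including the leading constant. A variant with discounted gains shows that the complexity is $\Theta(kn/a)$ for $k^{\Omega(1)}\le a\le k/20$.

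- We separate randomized from deterministic algorithms in the measure used by Han et al., the total number of value and independence queries. For large $k$ and $n\ge C(k\log k)^2$, ratio $k+3\sqrt k+O(1)$ is achievable in expectation with $O(n\log n)$ expected queries, but needs $\Omega(n\sqrt k)$ queries deterministically.

The main text gives the constructions and explains each step. Complete proofs are in the appendices.

## 2. Related Work

**Algorithms for $k$-Systems:** Gupta et al. (2010) handled non-monotone objectives by running the greedy algorithm repeatedly. Mirzasoleiman et al. (2016) and Feldman et al. (2017) improved the analysis, the latter to $k+O(\sqrt k)$. Han et al. (2020) and Feldman et al. (2020) instead grew several disjoint solutions simultaneously, and Han et al. (2021) combined this approach with random rejection.

Recently, Aggarwal (2026) obtained $k+(1+o(1))\ln k$ in expectation, in a single random-order pass. That work lets stored elements compete in several solutions with discounted scores. It also uses exhaustive search over the stored elements, which it attributes to earlier work of Buchbinder et al. We use deterministic forms of both devices in Section 5 to show that our lower bound is nearly tight.

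**Hardness of Approximation:** Polynomially many queries cannot achieve $k-\epsilon$ on $k$-systems (Badanidiyuru & Vondrák, 2014), or even $k+1/2-\epsilon$ (Feldman et al., 2017). These results apply to randomized algorithms, but they do not address the cost of larger ratios. We borrow their idea of hiding one large independent set among small ones. Changing a matroid only on its largest independent sets is also a classical device for oracle lower bounds (Jensen & Korte, 1982).

**Query Lower Bounds:** Kuhnle (2021) and Li et al. (2022) proved value query lower bounds, of at most linear order, for cardinality constraints. The closest result to ours is due to Jiang et al. (2026). They showed that a deterministic algorithm needs $\Omega(n^{4/3})$ value queries to reach exactly $1-1/e$ of the optimum for a monotone objective under a cardinality constraint, whereas a nearly linear number suffices with randomness. They too choose a hidden set after the queries are fixed, and treat densely and sparsely queried regions separately.

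Their bound concerns a hidden objective and a single ratio. Ours concerns a known objective and a hidden constraint, and gives a trade-off over a range of ratios. We know of no earlier superlinear lower bound for Problem (1) at ratios $k+a$ with $a\ge1$.

*Table 1. Independence queries for Problem (1), where $r$ is the rank. The first two query counts refer to the implementation in Lemma 3. The last row assumes $10\le\ell\le k$ and $n\ge(50k)^{10}$.*

| Result | Source | Ratio | Independence queries | Zero-error? |
|---|---|---|---|---|
| RandomMultiGreedy | Han et al. (2021) | $(1+\sqrt k)^2$ | $4n/(1+\sqrt k)$, expected | no |
| RandomMultiGreedy, $p=1$ | Han et al. (2021) | $k+k/\ell+\ell+1$ | $(\ell+1)n$ | yes |
| With exhaustive search | Theorem 2 | $k+k/\ell+3$ | $(\ell+1)n+2^{(\ell+1)r}$ | yes |
| **Lower bound** | **Theorem 1** | below $k+k/\ell$ | more than $(\ell-10)n$ | yes |

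## 3. Preliminaries and Notations

We write $X+u$ for $X\cup\{u\}$ and $f(X\mid Y)$ for $f(X\cup Y)-f(Y)$. A function $f$ is *submodular* if $f(u\mid X)\ge f(u\mid Y)$ whenever $X\subseteq Y$ and $u\notin Y$. An optimal solution is denoted by $O$, and $k$ is always an integer.

**Definition 1 ($k$-system).** Let $\mathcal I\subseteq2^{\mathcal N}$ be non-empty and closed under taking subsets. Its members are called *independent*. A *base* of $Y\subseteq\mathcal N$ is a maximal independent subset of $Y$. The family $\mathcal I$ is a *$k$-system* if the sizes of any two bases of the same set differ by a factor of at most $k$. Its *rank* $r$ is the largest size of an independent set.

### 3.1 The Query Model

A value query returns $f(X)$, and an independence query reports whether $X\in\mathcal I$. Queries may be chosen adaptively.

**Definition 2 (zero-error algorithm).** An algorithm is a *zero-error $\alpha$-approximation* if, on every instance, every terminating run returns a set $S\in\mathcal I$ with $f(O)\le\alpha f(S)$.

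This covers deterministic algorithms and Las Vegas algorithms. It does not cover algorithms whose ratio holds only in expectation.

### 3.2 Known Tools

The following lemmas are needed only for the upper bounds.

**Lemma 1 (Buchbinder et al., 2014).** *If $g$ is non-negative and submodular, and a random set $Y$ contains each element with probability at most $p$, then $\mathbb E[g(Y)]\ge(1-p)g(\emptyset)$.*

The next lemma is the usual charging argument for $k$-systems (Fisher et al., 1978; Calinescu et al., 2011).

**Lemma 2.** *Let $A$ and $\{z_1,\dots,z_q\}$ be independent in a $k$-system, and let $\sigma_1\ge\dots\ge\sigma_q\ge\sigma_\infty=0$. For $u\in A$, let $j(u)$ be the least $j$ such that $\{z_1,\dots,z_j\}+u\notin\mathcal I$, or $\infty$ if there is none. Then $\sum_{u\in A}\sigma_{j(u)}\le k\sum_{j=1}^q\sigma_j$.*

RandomMultiGreedy$(s,p)$ maintains $s$ disjoint solutions. It repeatedly finds the feasible element–solution pair with the largest positive gain, makes that insertion with probability $p$, and never considers the element again. It returns the best solution. The ratio below is Theorem 1 of Han et al. (2021), and the query count is a simple observation.

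**Lemma 3.** *For $s\ge2$ and $0<p\le1$, RandomMultiGreedy$(s,p)$ has ratio $s(k+s/p-1)/(s-p)$ in expectation. It can be implemented with at most $psn$ independence queries in expectation. For $p=1$, it is deterministic and has ratio $k+k/(s-1)+s$.*

## 4. A Lower Bound for Zero-Error Algorithms

Throughout this section, fix integers satisfying

$$b\ge2,\qquad 3b+4\le\ell\le k,\qquad n\ge(25bk)^{2+8/(b-1)}.\tag{2}$$

The parameter $b$ controls how large $n$ must be, and one may take $b=2$ on a first reading. Put $d=\ell-2b+1$ and $m=\lfloor\sqrt n\rfloor$.

We construct one instance whose optimum is at most $\ell$. We then show that the answers to any $(d-7)n$ independence queries are also consistent with a $k$-system whose optimum is $k(\ell+1)$.

### 4.1 The Hard Instance

Split $\mathcal N$ into a set $H$ of $m$ *heavy* elements and a set $L$ of $n-m$ *light* elements. Partition $L$ into classes $L_h$, one for each $h\in H$, each of size at least $m-1$. Define

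$$f(X)=2|X\cap H|+\sum_{h\in H\setminus X}|X\cap L_h|.\tag{3}$$

Thus a heavy element is worth 2 and a light element is worth 1, except that selecting $h$ makes the class $L_h$ worthless. Consider the laminar matroid

$$\mathcal M=\{X\subseteq\mathcal N:\ |X\cap H|\le b,\ |X|\le b+d\}.$$

Call $X$ *perfect* if it consists of $b$ heavy and $d$ light elements, and $X\cap L_h=\emptyset$ for every $h\in X\cap H$. Let $\mathcal I_0$ be $\mathcal M$ with all perfect sets removed.

**Lemma 4.** *The function $f$ is non-negative and submodular. The family $\mathcal I_0$ is a 2-system, and hence a $k$-system. Every $X\in\mathcal I_0$ has $f(X)\le\ell$.*

### 4.2 Hiding a Better Solution

Fix any family $\mathcal Q$ of at most $(d-7)n$ queried sets. Let $\mathcal F$ be the family of perfect sets in $\mathcal Q$. A general algorithm need not maintain candidate solutions, so we recover substitutes for them from its queries.

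**Definition 3.** A *kernel* is a set obtained from a member of $\mathcal F$ by deleting one light element. For a kernel $K$, let
$$\Gamma(K)=\{u\in L:K+u\in\mathcal F\}.$$
A light element is *free* for $K$ if it lies outside $K\cup\Gamma(K)$. The kernel is *dense* if $|\Gamma(K)|>|L|/8$, and *sparse* otherwise.

**Definition 4.** A set $O$ is *hidden* if it satisfies three conditions.

- **(H1)** It has $bk$ heavy and $dk$ light elements, and $O\cap L_h=\emptyset$ for every $h\in O\cap H$.
- **(H2)** No member of $\mathcal Q\setminus\mathcal I_0$ is a subset of $O$.
- **(H3)** For every kernel $K$, at least $k$ elements of $O$ are free for $K$.

To see the purpose of (H3), note that $|O|=k|K|+k$. In a $k$-system, $K$ can block at most $k|K|$ elements of an independent set. So $k$ elements of $O$ must remain available to $K$. The next lemma shows that the $k$-system axiom demands nothing more.

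**Lemma 5.** *If $O$ is hidden, then $\mathcal I=2^O\cup(\mathcal M\setminus\mathcal F)$ is a $k$-system that agrees with $\mathcal I_0$ on every set in $\mathcal Q$. Moreover, $f(O)=k(\ell+1)$.*

Non-monotonicity is what allows us to satisfy (H3). If $h\in K\cap H$, then all of $L_h$ is free for $K$, however many queries were made. These elements are worthless to $K$, but they have full value in a solution that omits $h$. An algorithm that spends about $n$ queries on one kernel therefore forces us to place only $k$ of our $dk$ light elements in a particular class. We can afford about $d$ such kernels.

One perfect query belongs to $d$ different kernels, so the algorithm might hope to share its work among them. The following lemma shows that dense kernels can share very little.

**Lemma 6.** *There are fewer than $16d$ dense kernels, and*
$$\sum_{K\text{ dense}}\big(|\Gamma(K)|+|K\cap L|\big)\le(d-5)|L|.$$

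A single random sample of $4k$ light elements handles all the sparse kernels. It also serves each dense kernel in proportion to the part of $L$ that the kernel has not tested. We pay only for the remainder, which is why the loss in Theorem 1 is additive.

**Lemma 7.** *A hidden set exists.*

Combining Lemmas 4, 5 and 7 gives our main result.

**Theorem 1.** *Assume (2), and let $\alpha<k+k/\ell$. On the instance $(f,\mathcal I_0)$, every terminating run of a zero-error $\alpha$-approximation for Problem (1) makes more than*
$$(\ell-2b-6)\,n$$
*independence queries. This holds even if the algorithm knows $f$, has unlimited time, and is promised that the rank is at most $k\ell$.*

**Discussion of Theorem 1:** Taking $b=2$ gives the bound $(\ell-10)n$ for $10\le\ell\le k$ and $n\ge(50k)^{10}$. By Lemma 3, RandomMultiGreedy$(\ell+2,1)$ has a ratio below $k+k/\ell$ whenever $k>\ell(\ell+1)(\ell+2)$. In that range, the optimal number of independence queries per element lies between $\ell-10$ and $\ell+2$.

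At the ratio $k+2\sqrt k+O(1)$ of Han et al., the bound is $(\sqrt k/2-O(1))n$. Their deterministic algorithm is therefore within a factor $2+o(1)$ of optimal in independence queries. Their randomized algorithm needs only $O(n/\sqrt k)$ such queries in expectation.

Taking $b=\lceil\log_2k\rceil$ makes $(25bk)^{8/(b-1)}$ bounded. This gives $(\ell-O(\log k))n$ for all $\ell\le k$ and $n\ge C(k\log k)^2$.

**Remark:** Theorem 1 also limits algorithms with few random bits. Suppose an always-feasible algorithm uses at most $\beta$ fair bits and $q$ independence queries, and has a ratio below $k+k/\ell$ in expectation. Running it on all seeds and keeping the best output is a deterministic algorithm, so $2^\beta q>(\ell-2b-6)n$. For $n\ge(50k)^{10}$, ratio $(1+\sqrt k)^2$ with $O(n)$ queries thus requires $\frac12\log_2k-O(1)$ random bits.

## 5. Nearly Matching Upper Bounds

### 5.1 A Deterministic Algorithm with Discounted Gains

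The ratio $k+k/(s-1)+s$ of Lemma 3 stops improving near $s=\sqrt k$. The term $s$ arises because an optimal element taken by one solution is denied to all the others. To test Theorem 1 beyond this point, we let an element enter up to $J$ solutions, and discount its gain after each use. The exponential shape of the discount is familiar from online allocation (Mehta et al., 2007).

For integers $1\le J<s$, put
$$\gamma=1+\frac ks,\qquad \xi_c=\frac{\gamma^J-\gamma^c}{\gamma^J-1}\quad(0\le c\le J).$$
Thus $1=\xi_0>\xi_1>\dots>\xi_J=0$.

> **Algorithm 1: DiscountedMultiGreedy$(s,J)$**
>
> **Initialize:** $S_i\gets\emptyset$ for $i\in[s]$; $\ c(u)\gets0$ for $u\in\mathcal N$; $\ P\gets\mathcal N\times[s]$. The current *score* of a pair $(u,i)$ is $\xi_{c(u)}f(u\mid S_i)$.
>
> 1. While some pair in $P$ has a positive score:
>    - Remove from $P$ a pair $(u,i)$ of maximum score.
>    - If $S_i+u\in\mathcal I$, set $S_i\gets S_i+u$ and $c(u)\gets c(u)+1$.
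> 2. **Output** the best of $S_1,\dots,S_s$.

From now on, $S_i$ and $c(u)$ denote final values. Let $g_t(u)>0$ be the undiscounted gain of $u$ at its $t$-th insertion. The following lemma splits the gain of an independent set into two parts. The first is paid for by the scores of the elements that block it, and the second by its own insertions into other solutions.

**Lemma 8.** *Let $\Sigma_i$ be the sum of the scores at which elements entered $S_i$. For every $A\in\mathcal I$,*
$$f(A\mid S_i)\le k\Sigma_i+\sum_{u\in A}\sum_{t=1}^{c(u)}(\xi_{t-1}-\xi_t)g_t(u).$$

The discounts are chosen so that, after summing over $i$, every insertion is charged at the same rate.

**Theorem 2.** *(1) Algorithm 1 is deterministic, runs in time polynomial in $n$ and $s$, makes at most $sn$ independence queries, and has ratio*
$$\frac s{s-J}\left(k+1+\frac k{(1+k/s)^J-1}\right).$$

*(2) For an integer $\ell\ge1$, run Algorithm 1 with $s=\ell+1$ and $J=1$, and then find the best independent subset of $\bigcup_iS_i$ by exhaustive search. This gives ratio $k+k/\ell+3$ with at most $(\ell+1)n+2^{(\ell+1)r}$ independence queries.*

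The instances in Theorem 1 have rank at most $k\ell$. For such ranks, the exponential term in part (2) does not depend on $n$. Hence, as $n\to\infty$, the trade-off of Theorem 1 is correct on this class for every $10\le\ell\le k$, up to an additive 3 in the ratio and an additive 11 in the number of queries per element. Without any restriction on the rank, we obtain the following.

**Corollary 1.** *Let $Q$ be the least worst-case number of independence queries of a deterministic $(k+a)$-approximation. If $1\le a\le k/20$ and $n\ge(50k)^{10}$, then $Q>(k/a-11)n$. Under the same assumptions, as $k\to\infty$:*

1. *$Q=(1+o(1))kn/a$ if $a/\sqrt k\to\infty$ and $a/k\to0$;*
2. *$Q=\Theta(kn/a)$ if $a\ge k^\eta$ for a fixed $\eta>0$;*
3. *$Q=O((kn/a)\log k)$ if $a\ge5\lceil\log_2(k+1)\rceil$.*

*Separately, let $k=\lfloor c_0\sqrt n/\log n\rfloor$ for a sufficiently small constant $c_0>0$, and let $a=5\lceil\log_2(k+1)\rceil$. Then $Q$ is $\Omega(n^{3/2}/\log^2n)$ and $O(n^{3/2}/\log n)$. All these upper bounds are attained in polynomial time.*

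### 5.2 Counting Both Kinds of Queries

Lemma 3 and Theorem 1 separate randomized from deterministic algorithms in independence queries. To include value queries, we combine the rejection analysis of Han et al. (2021) with advance sampling (Feldman et al., 2017) and decreasing thresholds (Badanidiyuru & Vondrák, 2014).

**Theorem 3.** *For $4\le k\le n$, a randomized algorithm achieves the ratio*
$$\frac{k+2\sqrt k}{1-k^{-1/2}-k^{-1}}=k+3\sqrt k+O(1)$$
*in expectation, using $O(n\log n)$ value and independence queries in expectation. If $k$ is sufficiently large and $n\ge C(k\log k)^2$, every zero-error algorithm with this ratio needs $\Omega(n\sqrt k)$ queries.*

For the largest permitted $k$, the gap is between $\tilde O(n)$ and $\tilde\Omega(n^{5/4})$.

## 6. Conclusion

On sufficiently large ground sets, a deterministic algorithm needs about $\ell$ feasibility tests per element to beat the ratio $k+k/\ell$, for $\ell\le k$. The cost of the many candidate solutions in RandomMultiGreedy is therefore inherent, and randomization avoids it only by allowing some runs to miss the ratio.

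Several questions remain. Our proof does not cover $k$-extendible systems or matroid intersections. We have not determined the optimal number of value queries. For unrestricted rank, our bounds for ratio $k+a$ do not match up to a constant factor when $a=k^{o(1)}$.

## A. Missing Proofs from Section 3

### A.1 Proof of Lemma 2

Let $Z_j=\{z_1,\dots,z_j\}$ and $A_j=\{u\in A:j(u)\le j\}$. The set $Z_j$ is a base of $Z_j\cup A_j$. The independent set $A_j$ extends to a base of the same set, so $|A_j|\le kj$. With $\sigma_{q+1}=0$,
$$\sum_{u\in A}\sigma_{j(u)}=\sum_{j=1}^q(\sigma_j-\sigma_{j+1})|A_j|\le k\sum_{j=1}^qj(\sigma_j-\sigma_{j+1})=k\sum_{j=1}^q\sigma_j.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

Only the query count needs proof. Break ties by a fixed order, and toss each element's coin in advance. An element whose coin fails never changes a solution, so deleting it at the start does not change the output. In expectation, $pn$ elements remain.

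At each step, test only the untested pair of largest positive gain whose element is still available. If the pair is infeasible, it stays infeasible, because solutions only grow. If it is feasible, it is the greedy choice. So each remaining element is tested at most once against each of the $s$ solutions. $\blacksquare$

## B. Missing Proofs from Section 4

We first record some consequences of (2):

$$k\ge10,\qquad b+5\le d\le k,\qquad m\ge25bk\ge50k,\qquad |L|\ge m(m-1)\ge144d^2.\tag{4}$$

Since $dm\le n$ and $|L|=n-m$,

$$|\mathcal F|\le|\mathcal Q|\le(d-7)n\le(d-6)|L|.\tag{5}$$

Finally, $|\mathcal Q|\le kn$, $m\ge\sqrt n/2$ and $n^{(b-1)/2}\ge(25bk)^{b+3}$. Therefore

$$|\mathcal Q|\left(\frac{2bk}m\right)^{b+1}\le\frac{k(4bk)^{b+1}}{n^{(b-1)/2}}\le\frac1{4k}.\tag{6}$$

### B.1 Proof of Lemma 4

The first term of (3) is modular and non-negative. The second is the directed cut function of the graph with an arc from each $u\in L_h$ to $h$. Hence $f$ is non-negative and submodular.

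For $X\in\mathcal M$, we have $f(X)\le|X|+|X\cap H|\le2b+d=\ell+1$, with equality throughout only if $X$ is perfect. Since $f$ is integer-valued, it is at most $\ell$ on $\mathcal I_0$.

Perfect sets have the maximum size in $\mathcal M$, so removing any collection of them leaves a down-closed family. Let $S$ and $A$ be bases of a set $Y$ in $\mathcal I_0$. If $|S|\le b+d-2$, no set $S+u$ is perfect. Then $S$ is a base of $Y$ in the matroid $\mathcal M$, and $|A|\le|S|$. Otherwise $|A|\le b+d\le2|S|$. $\blacksquare$

### B.2 Proof of Lemma 5

By (H1), $f(O)=2bk+dk=k(\ell+1)$. The family $\mathcal I$ is a union of two down-closed families, and it contains $\mathcal I_0$. A set in $\mathcal Q\setminus\mathcal I_0$ is either outside $\mathcal M$ or in $\mathcal F$, and by (H2) it is not a subset of $O$. Thus $\mathcal I$ and $\mathcal I_0$ agree on $\mathcal Q$.

Let $S\ne A$ be bases of the same set in $\mathcal I$. We show that $|A|\le k|S|$. The set $A\setminus S$ is non-empty, and $S+u\notin\mathcal I$ for each $u\in A\setminus S$. All sets of size at most $b$ are independent, so $|S|\ge b$.

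If $A\in\mathcal M$, then $|A|\le b+d\le b+k\le bk\le k|S|$. We may therefore assume $A\subseteq O$. Since $|O|=k(b+d)$, we may also assume $|S|\le b+d-1$.

We have $S\not\subseteq O$, since otherwise $S+u\subseteq O$ for $u\in A\setminus S$. Hence $S\in\mathcal M$. Each $u\in A\setminus S$ has $|S+u|\le b+d$, so

$$S+u\in\mathcal F,\qquad\text{or}\qquad u\in H\ \text{ and }\ |S\cap H|=b.\tag{7}$$

There are two cases.

- **$A\setminus S$ contains a light element.** By (7), $S$ is a kernel, and every light element of $A\setminus S$ lies in $\Gamma(S)$. So $A$ contains no element that is free for $S$. By (H3), $|A|\le|O|-k=k(b+d-1)=k|S|$.

- **$A\setminus S\subseteq H$.** Then $|A|\le bk+|S\cap L|$. If $|S\cap H|=b$, this is at most $k|S|$. Otherwise (7) shows that $S$ is a perfect set with one heavy element deleted. Then $|A|\le bk+d\le bk+k(d-1)=k|S|$. $\blacksquare$

### B.3 Proof of Lemma 6

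For a kernel $K$, let $\mathcal F_K=\{K+u:u\in\Gamma(K)\}\subseteq\mathcal F$. For distinct kernels $K$ and $K'$, a common member of $\mathcal F_K$ and $\mathcal F_{K'}$ must equal $K\cup K'$. By inclusion–exclusion, any $t$ distinct kernels therefore satisfy

$$\sum_K|\Gamma(K)|\le|\mathcal F|+\binom t2.\tag{8}$$

If there were $16d$ dense kernels, (5) and (8) would give $2d|L|\le d|L|+128d^2$, contradicting (4). So there are fewer than $16d$. Each has $d-1$ light elements. By (4), (5) and (8), the sum in the lemma is at most
$$(d-6)|L|+128d^2+16d^2\le(d-5)|L|.\qquad\blacksquare$$

### B.4 Proof of Lemma 7

A set $X\in\mathcal Q\setminus\mathcal I_0$ with at most $b$ heavy elements has size at least $b+d$, and hence at least $d\ge b+1$ light elements. So for every $X\in\mathcal Q\setminus\mathcal I_0$ we can fix a *witness* $W\subseteq X$ of size $b+1$ that is entirely heavy or entirely light. For (H2), it suffices that $O$ contain no witness.

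Draw $4k$ elements of $L$ uniformly without replacement. Let $B$ be the set of these elements, and let $B_0$ consist of the first $k$. Independently, choose a uniformly random $k$-subset $R_h$ of each class $L_h$, and put $R=\bigcup_hR_h$. We bound the probabilities of three bad events.

**Event 1: $B\cup R$ contains a light witness.** A fixed set of $j$ light elements lies in $B$ with probability at most $(4k/|L|)^j$. It lies in $R$ with probability at most $(k/(m-1))^j$. Summing over the ways to split a witness $W$ between $B$ and $R$ gives
$$\Pr[W\subseteq B\cup R]\le\left(\frac{4k}{|L|}+\frac k{m-1}\right)^{b+1}\le\left(\frac{2bk}m\right)^{b+1}.$$
By (6), Event 1 has probability at most $1/(4k)$.

**Event 2: some sparse kernel has $|B\cap\Gamma(K)|\ge2k$.** Put $\lambda_K=|\Gamma(K)|/|L|$. If $\lambda_K\le1/8$, a union bound over sets of $2k$ draws gives
$$\Pr\big[|B\cap\Gamma(K)|\ge2k\big]\le\binom{4k}{2k}\lambda_K^{2k}\le16^k\lambda_K8^{1-2k}=8\lambda_K4^{-k}.$$
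Each member of $\mathcal F$ gives rise to exactly $d$ kernels, so $\sum_K\lambda_K=d|\mathcal F|/|L|\le k^2$. Since $k\ge10$, Event 2 has probability at most $8k^24^{-k}\le1/(4k)$.

**Event 3: $\sum_{K\text{ dense}}y_K>k(d-4)$, where $y_K=|B_0\cap(K\cup\Gamma(K))|$.** By Lemma 6, this sum has expectation at most $k(d-5)$. By Markov's inequality, Event 3 has probability at most $(d-5)/(d-4)\le1-1/k$.

The three bounds sum to less than 1. Fix an outcome in which none of the events occurs.

**The light part.** Start with $O_L=B$. For a sparse kernel $K$, fewer than $2k$ elements of $B$ lie in $\Gamma(K)$, and fewer than $k$ lie in $K$. So at least $k$ elements of $B$ are free for $K$.

Process the dense kernels one at a time. For a dense kernel $K$, choose any $h\in K\cap H$. A perfect set containing $h$ is disjoint from $L_h$, so all $k$ elements of $R_h$ are free for $K$. Add elements of $R_h$ to $O_L$ until $O_L$ has at least $k$ elements that are free for $K$. This takes at most $y_K$ additions, because $B_0$ already supplies $k-y_K$ such elements.

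At this point $|O_L|\le4k+k(d-4)=dk$. Choose any $d$ of the sets $R_h$, which together have $dk$ elements, and use them to pad $O_L$ to size exactly $dk$. The resulting set satisfies (H3). It lies in $B\cup R$, so it contains no light witness.

**The heavy part.** By Lemma 6 and (4), $O_L$ meets at most $4k+16d+d\le21k\le m/2$ classes. Hence $H'=\{h\in H:O_L\cap L_h=\emptyset\}$ has at least $m/2\ge bk$ elements. A uniformly random $bk$-subset of $H'$ contains a fixed heavy witness with probability at most $(2bk/m)^{b+1}$. By (6), some such subset $O_H$ contains no heavy witness.

The set $O=O_H\cup O_L$ satisfies (H1), (H2) and (H3). $\blacksquare$

### B.5 Proof of Theorem 1

Suppose a terminating run on $(f,\mathcal I_0)$ makes at most $(\ell-2b-6)n=(d-7)n$ independence queries. Let $\mathcal Q$ be the family of queried sets, and let $S$ be the output. By Lemma 4, the instance is valid, so $S\in\mathcal I_0$ and $f(S)\le\ell$.

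Lemmas 5 and 7 give a $k$-system $\mathcal I$ that agrees with $\mathcal I_0$ on $\mathcal Q$ and contains a set of value $k(\ell+1)$. Both systems have rank at most $k(b+d)\le k\ell$. With the same random choices, the algorithm receives the same answers on $(f,\mathcal I)$ and again outputs $S$. Hence $\alpha\ge k(\ell+1)/\ell$, a contradiction. $\blacksquare$

## C. Missing Proofs from Section 5

### C.1 Proof of Lemma 8

The positive part of each score can only decrease during the run. So if $z_1,\dots,z_q$ are the elements of $S_i$ in order of insertion, their scores at insertion satisfy $\sigma_1\ge\dots\ge\sigma_q>0$. Define $j(u)$ as in Lemma 2.

Consider $u\in A\setminus S_i$ with $w=f(u\mid S_i)>0$. Let $T$ be the moment at which $(z_{j(u)},i)$ is selected, or the end of the run if $j(u)=\infty$. Before $T$, the element $u$ can be feasibly added to the $i$-th solution. Since $u\notin S_i$, the pair $(u,i)$ is still in $P$ at time $T$. By submodularity, its undiscounted gain is at least $w$ throughout.

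Let $c$ be the counter of $u$ at time $T$. The selection rule, or the stopping rule if $j(u)=\infty$, gives $\xi_cw\le\sigma_{j(u)}$.

For each $t\le c$, the $t$-th insertion of $u$ was preferred to $(u,i)$ when both pairs had the multiplier $\xi_{t-1}>0$. Hence $w\le g_t(u)$. It follows that
$$w=\xi_cw+\sum_{t=1}^c(\xi_{t-1}-\xi_t)w\le\sigma_{j(u)}+\sum_{t=1}^{c(u)}(\xi_{t-1}-\xi_t)g_t(u).$$

The right side is non-negative, so it also bounds $f(u\mid S_i)$ for all other $u\in A$. Now use $f(A\mid S_i)\le\sum_{u\in A}f(u\mid S_i)$ and Lemma 2. $\blacksquare$

### C.2 Proof of Theorem 2

**(1)** Each pair is tested at most once, so there are at most $sn$ iterations and independence queries. For $1\le t\le J$, the identity $s(\gamma-1)=k$ gives
$$k\xi_{t-1}+s(\xi_{t-1}-\xi_t)=\frac{k(\gamma^J-\gamma^{t-1})+k\gamma^{t-1}}{\gamma^J-1}=k+\frac k{\gamma^J-1}=:\kappa.$$
Also, $\sum_i\Sigma_i=\sum_u\sum_{t\le c(u)}\xi_{t-1}g_t(u)$. Summing Lemma 8 over $i$ with $A=O$ therefore yields
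$$\sum_{i=1}^sf(O\mid S_i)\le\kappa\sum_{u\in\mathcal N}\sum_{t=1}^{c(u)}g_t(u)\le\kappa\sum_{i=1}^sf(S_i).$$

Since $\xi_J=0$, each element lies in at most $J$ solutions. Apply Lemma 1 to $X\mapsto f(O\cup X)$ and a uniformly random solution. This gives
$$(s-J)f(O)\le\sum_{i=1}^sf(O\cup S_i)\le s(\kappa+1)\max_if(S_i).$$

**(2)** Let $U=\bigcup_iS_i$, and let $S^*$ be its best independent subset. Since $|U|\le(\ell+1)r$, the query bound holds.

Every element of $A=O\setminus U$ has counter 0, so Lemma 8 gives $f(A\cup S_i)\le(k+1)f(S_i)$. The $\ell+1$ solutions are disjoint, so Lemma 1 gives
$$\ell f(A)\le\sum_if(A\cup S_i)\le(\ell+1)(k+1)f(S^*).$$
Moreover, $f(O\cap U)\le f(S^*)$. By submodularity and non-negativity,
$$f(O)\le f(A)+f(O\cap U)\le\big((k+1)(1+1/\ell)+1\big)f(S^*)\le(k+k/\ell+3)f(S^*).\qquad\blacksquare$$

### C.3 Proof of Corollary 1

For the lower bound, apply Theorem 1 with $b=2$ and $\ell=\lceil k/a\rceil-1$. Then $10\le\ell\le k$, $\ a<k/\ell$ and $\ell\ge k/a-1$.

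For item 1, use Lemma 3 with $p=1$ and $s=\lceil k/(a-\sqrt k)\rceil+1=(1+o(1))k/a$. Eventually $s\le\sqrt k$, so the ratio is at most $k+a$.

For the other upper bounds, suppose that $4\le a\le k$ and that an integer $J\ge1$ satisfies
$$\left(1+\frac a{5J}\right)^J\ge k+1.\tag{9}$$
Take $s=\lceil4Jk/a\rceil\le5Jk/a$. Then $\gamma^J\ge k+1$. Also $J/s\le a/(4k)\le1/4$, so $s/(s-J)\le1+a/(3k)$. Theorem 2(1) gives a ratio of at most
$$(k+2)\left(1+\frac a{3k}\right)\le k+\frac a3+\frac83\le k+a$$
with at most $5Jkn/a$ independence queries. For item 2, $J=\lceil2/\eta\rceil$ satisfies (9) once $k$ is large. For item 3 and the final statement, $J=\lceil\log_2(k+1)\rceil$ satisfies (9).

For the lower bound in the final statement, take $b=\lceil\log_2k\rceil$ and $\ell=\lceil k/a\rceil-1$. If $c_0$ is small enough and $n$ is large, then (2) holds. Theorem 1 gives $Q=\Omega(nk/\log k)=\Omega(n^{3/2}/\log^2n)$. $\blacksquare$

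### C.4 Proof of Theorem 3

For the lower bound, apply Theorem 1 with $b=\lceil\log_2k\rceil$ and $\ell=\lfloor\sqrt k/4\rfloor$.

For the upper bound, let $p=k^{-1/2}$. Compute $M=\max\{f(u\mid\emptyset):\{u\}\in\mathcal I\}$ with $O(n)$ queries. If there is no independent singleton or $M\le0$, return $\emptyset$, which is then optimal. Otherwise $0<M\le f(O)$.

Sample each element independently with probability $p$, and start with $S=\emptyset$. Use the thresholds $\tau=M,\ M/(1+p),\ M/(1+p)^2,\dots$, ending with the first one that is at most $M/(kn)$. For each threshold, scan the sample in a fixed order, and add $u$ to $S$ if $f(u\mid S)\ge\tau$ and $S+u\in\mathcal I$. There are $O(p^{-1}\log n)$ thresholds, so the expected number of queries is $O(n\log n)$.

For the analysis, scan all of $\mathcal N$ instead. Say that $u$ is *offered* the first time it passes both tests, and let $\delta(u)>0$ be its gain at that time. Only then reveal its coin, and either accept $u$ or reject it permanently. This produces the same set $S$. Each coin is independent of the history before it is revealed, so
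$$\mathbb E\Big[\sum_{u\text{ rejected}}\delta(u)\Big]=\frac{1-p}p\,\mathbb E\Big[\sum_{u\in S}\delta(u)\Big]\le\frac{1-p}p\,\mathbb E[f(S)].$$
A rejected element satisfies $f(u\mid S)\le\delta(u)$.

Let $z_1,\dots,z_q$ be the accepted elements and $\sigma_1\ge\dots\ge\sigma_q$ their thresholds, so that $\sum_j\sigma_j\le f(S)$. Consider $u\in O$ that was never offered, and define $j(u)$ as in Lemma 2.

- If $j(u)=\infty$, then $u$ failed the value test in the last scan, so $f(u\mid S)\le M/(kn)$.
- If $z_{j(u)}$ was accepted in the first scan, then $f(u\mid S)\le M=\sigma_{j(u)}$.
- Otherwise, $u$ was feasible throughout the scan before the one that accepted $z_{j(u)}$. It failed the value test in that scan, so $f(u\mid S)\le(1+p)\sigma_{j(u)}$.

Summing over $O\setminus S$ and applying Lemmas 1 and 2, we obtain
$$(1-p)f(O)\le\mathbb E[f(O\cup S)]\le\left((1+p)k+\frac1p\right)\mathbb E[f(S)]+\frac{f(O)}k.$$
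Substituting $p=k^{-1/2}$ gives the stated ratio. $\blacksquare$
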